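# Memory Graph Neural Tangent Kernel: A Graphon Guarantee at Fixed Width and Its Two Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal graph neural tangent kernel describes an infinitely wide network, whereas a deployed network keeps one width while its graph grows. The difference matters most for networks with node memory, whose depth increases with every event. We study such a network with tanh activation, Gaussian weights, bounded features and mean pooling. Let $g_1$ and $g_2$ be the gains on a node's own memory and on its partner's. Call an event stream *smooth* if it has about $t^\beta$ nodes after $t$ events, with $0<\beta<1$, and every pair meets with conditional probability comparable to uniform.

For $g_1^2+g_2^2<1$, we prove that one width suffices for every snapshot of every smooth stream. At any given time, with probability close to one, the empirical kernel is close to the infinite-width kernel, and a network trained on finitely many fixed graphs agrees with kernel regression. For streams drawn from a positive continuous graphon, the width and size limits therefore commute. For $g_1^2+g_2^2>1$, the kernel can diverge on such a stream. On arbitrary temporal graphs the threshold is different: the approximation is uniform if $g_1+g_2<1$, and it fails at every large width if $g_1^2+g_2^2<1<g_1+g_2$.

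## 1 Introduction

Graph neural tangent kernels replace the training of a wide graph network by kernel regression [7, 10]. Tieu et al. [20] carried this idea to temporal graphs. They argued that convergence of their kernel to a graphon limit lets a model learned on small graphs transfer to large ones.

Two obstacles separate that program from the temporal networks in use. The network in [20] has no recurrence, while JODIE [12] and TGN [17] rewrite a node's memory at each event. Also, a graphon limit of the kernel takes the width to infinity before the graph grows, and deployment reverses this order. The natural question is therefore: *does the kernel still describe a memory network of fixed width after arbitrarily many events?*

We answer it for the ungated tanh memory update with Gaussian weights, zero initial memory, bounded features and mean pooling. We call its kernel **Mem-GNTK**. Put
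$$\sigma=(g_1^2+g_2^2)^{1/2},\qquad \gamma=g_1+g_2 .$$

**First**, if $\sigma<1$, the width needed on a smooth stream does not depend on the number of nodes or events (Theorem 5.2). The stream may adapt to the hidden weights, and gradients are taken through the entire history.

**Second**, for positive continuous graphons this gives a graphon guarantee for the finite network. It cannot be extended to $\sigma>1$ (Theorem 5.3).

**Third**, without an assumption on the stream, the threshold moves to $\gamma=1$ (Theorem 5.4). When $\sigma<1<\gamma$, the kernel is bounded and forgets the distant past on every graph, yet its validity depends on how the nodes meet. This range contains $g_1=g_2=3^{-1/2}$, which corresponds to the common weight variance $1/(3d)$ at width $d$. It has no counterpart for a single sequence, where $g_2=0$ and $\sigma=\gamma$.

## 2 Temporal Graph Modeling

A temporal graph $G$ has a nondecreasing node set $[n_t]$ and one event at each step $t=1,2,\dots$. An event joins two distinct nodes and makes one *update* of each. Every update $e$ has a feature $x_e$ in the unit ball of $\mathbb R^p$, which may contain time encodings and node or edge attributes. The snapshot $G^{(t)}$ consists of $[n_t]$ and the first $t$ events. We write $e_t(v)$ for the latest update of $v$ in it, or $\varnothing$ if there is none.

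An update $e$ has two parents. The parent $e1$ is the previous update of the same node, and $e2$ is the previous update of the partner. Either may be $\varnothing$. Iterating defines $ew$ for every word $w$ over $\{1,2\}$. An update is read only at its node's next event, once in each role. Hence
$$e\mapsto ew\ \text{ is injective on }\{e: ew\ne\varnothing\}.\tag{1}$$

The *history* $\tau_e$ is the binary tree with feature $x_{ew}$ at vertex $w$. For a tree $\tau$, let $\tau w$ be the subtree at $w$, and let $\tau^{[m]}$ keep the vertices with $|w|<m$. Let $\mathcal T_m$ be the set of trees with at most $m$ levels.

**Smooth streams.** Fix $\beta\in(0,1)$ and let $n_t=\lceil(t+1)^\beta\rceil$. Consider a random temporal graph adapted to a filtration $(\mathcal F_t)$, where $\mathcal F_0$ contains the network's initial weights. It is *$\Lambda$-smooth* if, given $\mathcal F_{t-1}$, every pair in $[n_t]$ is chosen at step $t$ with probability between $\Lambda^{-1}n_t^{-2}$ and $\Lambda n_t^{-2}$. No further condition is placed on the features.

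**Graphon streams.** Let $W:[0,1]^2\to(0,1]$ be continuous and symmetric. Give the nodes independent uniform types $\xi_v$. At each step choose $\{u,v\}$ with probability proportional to $W(\xi_u,\xi_v)$, independently of earlier steps and of the weights. The update of $v$ has feature $X(\xi_v,\xi_u,\ell/n_t)$. Here $X$ is continuous, and $\ell$ is the number of steps since the previous event or the arrival of $v$. This stream is smooth with $\Lambda=4/\min W$.

## 3 Preliminaries of Mem-GNTK

### 3.1 Temporal Graph Networks with Memory

Fix $g_1,g_2>0$ and let $\phi=\tanh$. The parameters are $\theta=(A_1,A_2,U,a)$, with $A_j\in\mathbb R^{d\times d}$, $U\in\mathbb R^{d\times p}$ and $a\in\mathbb R^d$. At the initialization $\theta_0$, all entries are independent standard Gaussians. Put $M_j=A_j/\sqrt d$ and $z(\varnothing)=0$. The memory of a history $\tau$ with root feature $x_\tau$ is
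$$h(\tau)=\phi(z(\tau)),\qquad z(\tau)=g_1M_1h(\tau1)+g_2M_2h(\tau2)+Ux_\tau .$$
Its output is $f_\theta(\tau)=\langle a,h(\tau)\rangle/\sqrt d$. The output $f_\theta(G^{(t)})$ is the average over the current histories of all nodes.

### 3.2 Tangent Kernel and Training

The empirical kernel is $\hat K(G,G')=\langle\nabla f_{\theta_0}(G),\nabla f_{\theta_0}(G')\rangle$.

A training set consists of finitely many fixed finite temporal graphs $G_i$, with a label vector $\mathbf y$. We run gradient flow from $\theta_0$ on $\frac12\sum_i(f_\theta(G_i)-f_{\theta_0}(G_i)-\mathbf y_i)^2$. If the flow converges to $\theta_*$, the trained predictor is $\hat f=f_{\theta_*}-f_{\theta_0}$.

## 4 Proposed Mem-GNTK

Set $\Sigma(\tau,\tau')=0$ if either tree is empty. Otherwise define
$$\Sigma(\tau,\tau')=\langle x_\tau,x_{\tau'}\rangle+\sum_{j=1}^2g_j^2\,V(\tau j,\tau'j).$$
Here $V(\tau,\tau')=\mathbb E\,\phi(\zeta_\tau)\phi(\zeta_{\tau'})$, where $\zeta$ is a centered Gaussian process with covariance $\Sigma$. Define $\dot V$ in the same way with $\phi'$ in place of $\phi$.

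Write $g_w=\prod_ig_{w_i}$, and write $u\preceq w$ if $u$ is a prefix of $w$. The kernel of two histories is
$$\Theta(\tau,\tau')=V(\tau,\tau')+\sum_wg_w^2\,\Sigma(\tau w,\tau'w)\prod_{u\preceq w}\dot V(\tau u,\tau'u).\tag{2}$$
The Mem-GNTK value $K(G,G')$ is the average of $\Theta$ over pairs of nodes, one from each graph. With $\mathbf K=(K(G_i,G_j))_{ij}$, the kernel predictor is $f_{\rm ker}(G)=\sum_iK(G,G_i)(\mathbf K^{-1}\mathbf y)_i$.

For two fixed graphs, $\hat K\to K$ follows from Yang's general theory [23]. Our concern is uniformity in the graphs.

## 5 Theoretical Analysis of Mem-GNTK

### 5.1 Kernel Properties of Mem-GNTK

**Theorem 5.1.** *The kernel $\Theta$ is symmetric and positive semidefinite. If $\sigma<1$, it is bounded, and $|\Theta(\tau,\tau')-\Theta(\tau^{[m]},\tau'^{[m]})|\le C\sigma^m$ for all histories. In that case it extends to infinite trees.*

The proof is in Appendix A.

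### 5.2 Fixed-Width Guarantee of Mem-GNTK

**Theorem 5.2.** *Let $\sigma<1$. Fix $p,\beta,\Lambda$, a number $\varepsilon>0$, and a training set with $\mathbf K$ invertible. There is $d_0$ such that the following hold for all $d\ge d_0$, all $\Lambda$-smooth streams $G,G'$, and all times $t,t'$.*

*(i) If the readout $a$ is independent of $(A_1,A_2,U,G,G')$, then with probability at least $1-\varepsilon$,*
$$|\hat K(G^{(t)},G'^{(t')})-K(G^{(t)},G'^{(t')})|\le\varepsilon .$$

*(ii) With probability at least $1-\varepsilon$, training converges and*
$$|\hat f(G^{(t)})-f_{\rm ker}(G^{(t)})|\le\varepsilon .$$

The error inherited from $k$ generations back is a sum of $2^k$ vectors. Their lengths add up to about $\gamma^k$, whereas orthogonality would give $\sigma^k$. Orthogonality is not automatic, because the errors were produced by the same weights that now act on them.

We split the recent errors into a few dominant directions and a remainder. In the dominant directions, cancellation comes from the weights, and we prove it for all low-dimensional subspaces at once. In the remainder, it comes from the random pairing of nodes. Nodes with large errors need a separate argument: one such ancestor is forgotten, and two seldom meet. The full proof is in Appendices B and C.

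### 5.3 Convergence of Mem-GNTK

Put $\deg(\xi)=\int W(\xi,\xi')\,d\xi'$. Define an infinite random tree $\tau_W$ whose root has a uniform type. A vertex of type $\xi$ has a first parent of type $\xi$, and a second parent of type $\xi'$ drawn with density $W(\xi,\cdot)/\deg(\xi)$. Its feature is $X(\xi,\xi',\ell)$, where $\ell$ is an independent exponential variable of rate $2\deg(\xi)/\iint W$.

**Theorem 5.3.** *(i) Let $\sigma<1$, and let $G,G'$ be graphon streams with independent limit trees $\tau_W,\tau_{W'}$. Put $K_\infty=\mathbb E\,\Theta(\tau_W,\tau_{W'})$. Then $K(G^{(t)},G'^{(t)})\to K_\infty$ in probability. Also $\hat K(G^{(t)},G'^{(t)})\to K_\infty$ in probability as $d,t\to\infty$ at arbitrary relative speeds.*

*(ii) If $\sigma>1$, there is a graphon stream with $K(G^{(t)},G^{(t)})\to\infty$ in probability.*

The proof is in Appendix D.

### 5.4 Worst-Case Threshold of Mem-GNTK

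**Theorem 5.4.** *(i) If $\gamma<1$, then $\sup_{G,G'}|\hat K(G,G')-K(G,G')|\to0$ in probability as $d\to\infty$. The supremum is over all finite temporal graphs.*

*(ii) Let $\sigma<1<\gamma$. There are $c,C>0$ such that, with probability tending to one as $d\to\infty$, some growing temporal graph satisfies*
$$K(G^{(t)},G^{(t)})\le Cd^{-2}\quad\text{and}\quad\hat K(G^{(t)},G^{(t)})\ge c\qquad\text{for all large }t.$$
*This graph depends only on $A_1,A_2,U$. It has $n_t=\lceil(t+1)^\beta\rceil$, and its features have norm at most $1/d$.*

Among the hypotheses of Theorem 5.2, the graph in (ii) violates only the bounds on pair probabilities. The proof is in Appendix E.

## 6 Related Work

**Graph kernels and graphon limits.** Krishnagopal and Ruiz [11] study graphon limits of the tangent kernel for static graphs. Tieu et al. [20] consider temporal graphs without recurrence. Yan et al. [22] obtain size transfer for graph neural differential equations. Cong et al. [5] analyze wide memory-based temporal networks with the gradient stopped at the memory.

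**Recurrent kernels.** The limits in [2, 23] fix the input length. Widths independent of the length are known for stable linear recurrences [21]. Lam et al. [13] treat long ergodic sequences with a rank-one recurrent matrix under a contraction condition. Seleznova [18] finds the length at which infinite-width predictions break down in long-range linear recurrences. These works concern a single sequence. The threshold $\sigma=1$ is the classical onset of chaos [19]. We know of no earlier width bound, uniform in time, for interacting nonlinear memories with full gradients.

**Methods.** Lemma A.1 is standard Gaussian conditioning [4]. Coordinate blocks and sparse perturbations of diagonal matrices are devices from the work of Allen-Zhu, Li and Song [3]. The moment comparison in Lemma B.1 follows the positivity idea of Haagerup and Thorbjørnsen [8], as presented by Pisier [16]. Lemma B.3 combines the cavity method with the usual proof of Chevet's inequality. Smooth streams are modeled on smoothed adaptive adversaries [9].

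## 7 Conclusion

For the tanh memory network, Mem-GNTK is valid at a fixed large width on smooth streams when $\sigma<1$, and on all temporal graphs when $\gamma<1$. The graphon guarantee can fail for $\sigma>1$, and the worst-case guarantee fails for $\sigma<1<\gamma$.

We give no explicit bound on $d_0$. The probability bound in Theorem 5.2 holds at each time separately. Gated updates and the boundary cases $\sigma=1$ and $\gamma=1$ are not settled here.

## References

[1] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR, 2021.

[3] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

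[5] W. Cong, J. Kang, H. Tong, M. Mahdavi. On the generalization capability of temporal graph learning algorithms. arXiv:2402.16387.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] S. Du et al. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. NeurIPS, 2019.

[8] U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.

[9] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

[10] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[11] S. Krishnagopal, L. Ruiz. Graph neural tangent kernel: Convergence on large graphs. ICML, 2023.

[12] S. Kumar, X. Zhang, J. Leskovec. Predicting dynamic embedding trajectory in temporal interaction networks. KDD, 2019.

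[13] S. Lam, J. Sirignano, K. Spiliopoulos. Kernel limit for a class of recurrent neural networks trained on ergodic data sequences. arXiv:2308.14555.

[14] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[16] G. Pisier. Random matrices and subexponential operator spaces. arXiv:1212.2053.

[17] E. Rossi et al. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637.

[18] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

[19] H. Sompolinsky, A. Crisanti, H. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.

[20] K. Tieu, D. Fu, Y. Zhu, H. Hamann, J. He. Temporal graph neural tangent kernel with graphon-guaranteed. NeurIPS, 2024.

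[21] L. Wang et al. Linear RNNs provably learn linear dynamic systems. arXiv:2211.10582.

[22] M. Yan, Z. Wang, S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs. arXiv:2606.26662.

[23] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

## A Histories of Bounded Depth

### A.1 Preliminaries

We assume $\sigma<1$ unless stated otherwise. For $y\in\mathbb R^d$ write $|y|=\|y\|/\sqrt d$. Constants never depend on $d$. The abbreviation *w.h.p.* and the symbol $o(1)$ refer to convergence in probability as $d\to\infty$, with the other parameters fixed.

Let $\mathcal B$ be the Euclidean ball of a fixed radius $R\ge1$ around $\theta_0$. W.h.p., $\|M_j\|\le3$, $\|U\|\le2\sqrt d$ and $|a|\le2$ throughout $\mathcal B$. We work on this event, and on its analogue for auxiliary Gaussian matrices.

On $\mathcal T_m$, the states are then Lipschitz in the features for the norm $|\cdot|$, and they vary by $o(1)$ over $\mathcal B$. So a bound valid w.h.p. for each fixed tree at $\theta_0$ extends to $\mathcal T_m\times\mathcal B$ with arbitrarily small loss. We call this the *net argument*.

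An *array* is a family $(D_u)$ of diagonal matrices with entries in $[0,1]$, indexed by words. It defines
$$J_\emptyset=I,\qquad J_{wj}=g_jJ_wD_wM_j .$$
Let $D(\tau)=\operatorname{diag}\phi'(z_{\theta_0}(\tau))$. With $D_w=D(\tau w)$ and $q_w=D_wJ_w^\top a$, the gradient of $f(\tau)$ at $\theta_0$ is
$$\nabla_af=\frac{h(\tau)}{\sqrt d},\qquad\nabla_{A_i}f=\frac{g_i}d\sum_wq_wh(\tau wi)^\top,\qquad\nabla_Uf=\frac1{\sqrt d}\sum_wq_wx_{\tau w}^\top.\tag{3}$$
The *head* $\nabla^jf$ restricts these sums to $|w|<j$. The rest is the *tail*.

**Lemma A.1.** *Suppose a procedure makes at most $N$ queries $y\mapsto M_jy$ at $\theta_0$, each depending on earlier answers and on independent randomness. Let the columns of $Q_j$ be the Gram–Schmidt basis of the vectors submitted to $M_j$, and let $P_j=I-Q_jQ_j^\top$.*

*(a) Let $M'_j$ be independent copies of $M_j$. Then the matrices $\tilde M_j=M_jP_j+M'_j(I-P_j)$ have the joint law of $(M_1,M_2)$ and are independent of the transcript.*

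*(b) If $N\le\epsilon^2d/4$, then with probability at least $1-2e^{-\epsilon^2d/8}$, for all $y_j\in\operatorname{range}Q_j$,*
$$\|M_1y_1+M_2y_2\|=(1\pm\epsilon)\big(\|y_1\|^2+\|y_2\|^2\big)^{1/2}.$$

*Proof.* Each new basis vector is determined by the past and is orthogonal to the earlier ones for its matrix. Its image is therefore a fresh $N(0,I/d)$ vector, and the matrices remain unconditioned on the orthogonal complements. This gives (a).

For (b), the singular values of a $d\times N$ matrix with such columns lie within $\sqrt{N/d}+s$ of $1$, except with probability $2e^{-ds^2/2}$ [6]. Take $s=\epsilon/2$. ∎

### A.2 Detailed Proofs

**Lemma A.2.** *Fix $m',m,j,j'$. W.h.p., the following hold uniformly over $\tau,\tau'\in\mathcal T_{m'}$.*

*(a) $|h_\theta(\tau)-h_\theta(\tau^{[m]})|\le2\sigma^m$ for all $\theta\in\mathcal B$.*

*(b) In the head of (3), replace $\theta_0$ by any point of $\mathcal B$. Replace the $D_w$ by another array, and the states by vectors in $[-1,1]^d$, each within Frobenius distance $\eta\sqrt d$. Then $\nabla^jf$ moves by at most $C_j\sqrt\eta+o(1)$, with $C_j$ independent of $m'$.*

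*(c) Up to $o(1)$, $\langle\nabla^jf(\tau),\nabla^{j'}f(\tau')\rangle$ equals (2) restricted to $|w|<\min(j,j')$. In particular, $\|\nabla f(\tau)-\nabla^jf(\tau)\|\le C\sigma^j+o(1)$.*

*Proof.* (a) Apply Lemma A.1(b) to the two forward passes of a fixed tree. The differences at depth $m$ have size at most $1$. Each level multiplies their maximum by at most $(1+\epsilon)\sigma$. Take $\epsilon$ small and use the net argument.

(b) Fix $\tau$. Given the hidden weights, each $J_w^\top a$ with $|w|<j$ is Gaussian with covariance at most $C_jI$. Hence $\|J_w^\top a\|_4^4\le C_jd$ w.h.p. A diagonal contraction $E$ satisfies $\|Eq\|^2\le\|E\|_F\|q\|_4^2$. Telescoping the product thus changes each $q_w$ by at most $C_j\sqrt\eta+o(1)$ in the norm $|\cdot|$, and (3) gives the claim. The same estimate covers small changes of features, so a finite net gives uniformity.

(c) We use the Master Theorem of [23]. It covers a fixed forward and backward computation with Gaussian matrices, polynomially bounded coordinatewise maps and an independent centered readout. It states that normalized inner products converge. The limits are computed by treating the vectors $M_jy$ as centered Gaussians with covariances $\lim\langle y,y'\rangle/d$, and the matrices $M_1,M_2,M_1^\top,M_2^\top$ as independent.

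It follows that $\langle h(\tau),h(\tau')\rangle/d\to V(\tau,\tau')$. Removing last letters one at a time gives
$$\langle q_w,q'_{w'}\rangle/d\to\mathbf 1_{w=w'}\,g_w^2\prod_{u\preceq w}\dot V(\tau u,\tau'u).$$
Substitution in (3) proves the claim for fixed trees. Part (b) and a net make it uniform. ∎

**Proof of Theorem 5.1.** The limits for fixed trees hold for all gains. So $\Sigma$ and $\Theta$ are limits of Gram kernels.

For $\sigma<1$, induction gives $\mathbb E(\zeta_\tau-\zeta_{\tau^{[m]}})^2\le\sigma^{2m}$ for $m\ge1$. Thus truncation changes each factor of a term of (2) with $|w|=i<m$ by $O(\sigma^{m-i})$. We have $|\Sigma|\le2$, $|\dot V|\le1$ and $\sum_{|w|=i}g_w^2=\sigma^{2i}$. Summing over $i$ proves both bounds. ∎

**Training.** By Lemma A.2, the gradients at the training graphs vary by $o(1)$ on $\mathcal B$, and their Gram matrix is $\mathbf K+o(1)$. While the flow stays in $\mathcal B$, its residual decays at rate at least $\lambda_{\min}(\mathbf K)/2$. Its path length is therefore bounded independently of $R$. Choose $R$ above this bound.

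W.h.p. the flow then converges in $\mathcal B$ and interpolates the labels. Moreover, $\theta_*-\theta_0$ is within $o(1)$ of a bounded combination of the initial gradients. Interpolation identifies the coefficients:
$$\theta_*-\theta_0=\sum_i(\mathbf K^{-1}\mathbf y)_i\nabla f_{\theta_0}(G_i)+o(1).\tag{4}$$

## B Contraction over Several Generations

### B.1 Preliminaries

We begin with arrays that are independent of the matrices. A tilde marks products formed with $\tilde M_1,\tilde M_2$.

**Lemma B.1.** *Let $\mathcal D$ be a family of diagonal contractions, indexed by a fixed finite set and independent of $\tilde M_1,\tilde M_2$. Fix $k,N$. W.h.p., the following hold for all $l\le k$ and all arrays taken from $\mathcal D$.*

*(a) $\|\tilde J_w\|\le9k^{3/2}g_w$ for $|w|=l$.*

*(b) Let $e$ range over any finite set, with one array for each $e$. Suppose that $\sum_ey_{e,w}y_{e,w}^\top\preceq\mathbf S$ for every $w$, where $\operatorname{rank}\mathbf S\le N$. Then, with $C$ absolute,*
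$$\sum_e\Big\|\sum_{|w|=l}\tilde J_w(e)y_{e,w}\Big\|^2\le Ck^3\sigma^{2l}\operatorname{tr}\mathbf S .$$

*Proof.* Condition on $\mathcal D$.

(a) Split the coordinates into at most $9k^3$ blocks of size at most $d/(4k^3)$. Propagating a basis of one block takes at most $d/(4k^2)$ queries. By Lemma A.1(b) with $\epsilon=1/k$, the matrix $\tilde J_w/g_w$ has norm at most $3$ on that block. Cauchy–Schwarz gives (a), with exponentially small failure probability.

Put $q=\lceil\log d\rceil$. Gaussian concentration gives $\mathbb E\|\tilde M_1\|^{4kq}\le3^{4kq}$ for large $d$. With the exponential bound just proved, this yields
$$\mathbb E\|\tilde M_1^l\|^{2q}\le2(9k^{3/2})^{2q}.\tag{5}$$

(b) Write $\mathbf S=FF^\top$ with $F\in\mathbb R^{d\times N}$. Then $y_{e,w}=Fc_{e,w}$ with $\sum_ec_{e,w}c_{e,w}^\top\preceq I$.

The left side depends on the index set, the choice of arrays and the $c_{e,w}$ only through the matrices $\sum c_{e,w}c_{e,w'}^\top$, summed over the $e$ that use a given array. These are boundedly many $N\times N$ contractions. The dependence on them is Lipschitz with constant $O(\|F\|_F^2)$. By a finite net of attainable values, it suffices to treat one fixed choice of these data, uniformly in $F$.

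Consider the operator $\mathcal A:F\mapsto(\sum_w\tilde J_w(e)Fc_{e,w})_e$. Expanding the matrix products gives
$$\mathcal A=\sum_w\sum_{i_0,\dots,i_l}g_w\prod_{r=1}^l(\tilde M_{w_r})_{i_{r-1}i_r}\;E_{i_0i_l}\otimes S_{w,i}.$$
Here $E_{i_0i_l}$ is a matrix unit. The map $S_{w,i}$ sends $v\in\mathbb R^N$ to $(\langle v,c_{e,w}\rangle)_e$ and then multiplies each coordinate by a product of diagonal entries. It is a contraction.

Now expand $\mathbb E\operatorname{tr}(\mathcal A^\top\mathcal A)^q$. Every Gaussian monomial has nonnegative expectation. Every trace of matrix units is $0$ or $1$. Every trace of the contractions has absolute value at most $N$.

The expectation is therefore at most $N$ times its value with every $S_{w,i}$ replaced by the scalar $1$. That replacement gives $(g_1\tilde M_1+g_2\tilde M_2)^l$, which has the law of $\sigma^l\tilde M_1^l$. By (5),
$$\mathbb E\|\mathcal A\|^{2q}\le2Nd\,(9k^{3/2}\sigma^l)^{2q}.$$
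Markov's inequality gives $\|\mathcal A\|\le27k^{3/2}\sigma^l$ w.h.p. ∎

### B.2 Detailed Proofs

A diagonal matrix with entries in $[0,1]$ is *$(\delta,m)$-tame* if it is within Frobenius distance $\delta\sqrt d$ of $D(\tau)$ for some $\tau\in\mathcal T_m$. Tame matrices may depend on the weights in any way.

**Lemma B.2.** *For every $k$ there is $\delta_k>0$ with the following property. For every $m$ there is a random family $\mathcal Z$ of $d\times d$ contractions, of size independent of $d$, such that for each fixed $N$ the following hold w.h.p. They hold for all $\theta\in\mathcal B$ and all $(\delta_k,m)$-tame arrays, with words of length $k$.*

*(a) $\|J_w\|\le Ck^3g_w$.*

*(b) Suppose $\sum_ey_{e,w}y_{e,w}^\top\preceq\mathbf S$ for every $w$. For every orthogonal projection $P$ of corank at most $N$,*
$$\sum_e\Big\|\sum_wJ_w(e)y_{e,w}\Big\|^2\le Ck^5\sigma^{2k}\operatorname{tr}\mathbf S+C_k\sum_e\sum_{w\ne w'}\sum_{Z\in\mathcal Z}|\langle Py_{e,w},ZPy_{e,w'}\rangle| .$$
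*The constant $C$ is absolute.*

*Proof.* Write $\delta=\delta_k$. Choose a finite net of $\mathcal T_m$ so that every tame matrix is within $2\delta\sqrt d$ of the family $\mathcal D$ of matrices $D(\tau)$ of the net. Run the forward passes of the net, and define $\tilde M_j$ by Lemma A.1(a). These matrices are independent of $\mathcal D$. The differences $M_j-\tilde M_j$ have range in a space $L$ of bounded dimension, determined by the transcript and the $M'_j$.

For a tame array, write $D_u=D_u^0+E_u+E'_u$ with $D_u^0\in\mathcal D$. Here $E_u$ collects the entries of $D_u-D_u^0$ of size above $\sqrt\delta$. It has at most $4\delta d$ nonzero entries, and $\|E'_u\|\le\sqrt\delta$.

Given vectors $y_w$, put $Y_w=\tilde Y_w=y_w$ for $|w|=k$. For $|u|<k$ define, at $\theta_0$,
$$Y_u=(D_u^0+E_u)\sum_jg_jM_jY_{uj},\qquad\tilde Y_u=D_u^0\sum_jg_j\tilde M_j\tilde Y_{uj}.$$
The difference $R_u=Y_u-\tilde Y_u$ satisfies
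$$R_u=(D_u^0+E_u)\sum_jg_jM_jR_{uj}+s_u,\qquad s_u=\sum_jg_j\big(E_uM_j+D_u^0(M_j-\tilde M_j)\big)\tilde Y_{uj}.$$
Each matrix in the last sum has norm at most $6$. Hence $\|s_u\|\le9(\sum_jg_j^2\|\tilde Y_{uj}\|^2)^{1/2}$.

Let $B$ be the union of the supports of the $E_u$. It has at most $2^{k+2}\delta d$ elements. Define the increasing subspaces
$$L_0=\mathbb R^B+\sum_uD_u^0L,\qquad L_{i+1}=L_0+\sum_uD_u^0(M_1L_i+M_2L_i).$$
By induction, every $R_u$ lies in $L_k$, whatever the vectors $y_w$ are.

Fix $B$ and the net trees that define the $D_u^0$. Submitting a basis of $L_k$ to both matrices takes $C_k\delta d+O(1)$ adaptive queries, and only the $O(1)$ depends on $m$. Choose $\delta$ so small, in terms of $k$ alone, that this number is below $d/(4k^2)$ and there are at most $e^{d/(16k^2)}$ sets $B$. A union bound shows that Lemma A.1(b) holds with $\epsilon=1/k$ on all these spaces w.h.p.

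Put $r_i^2=\sum_{|u|=i}g_u^2\|R_u\|^2$ and $b_i^2=\sum_{|u|=i}g_u^2\|\tilde Y_u\|^2$. Then $r_k=0$ and $r_i\le(1+1/k)r_{i+1}+9b_{i+1}$.

Restoring the $E'_u$ and replacing $\theta_0$ by $\theta$ changes $J_w$ by at most $(k3^k\sqrt\delta+o(1))g_w$. For small $\delta$, this adds at most $b_k$ in total. Therefore
$$\Big\|\sum_wJ_wy_w\Big\|\le30\sum_{i=0}^kb_i.\tag{6}$$
With a single nonzero $y_w$, this and Lemma B.1(a) give (a).

For (b), square (6) and sum over $e$. In each $\tilde Y_u$, split $y=(I-P)y+Py$. Lemma B.1(b) bounds the contribution of the first part to $\sum_e\|\tilde Y_{e,u}\|^2$ by $Ck^3\sigma^{2(k-|u|)}\operatorname{tr}\mathbf S$. Expand the square of the second part. Lemma B.1(a) gives the same bound for its diagonal terms. Its other terms have the stated form, with $\mathcal Z$ consisting of the matrices $9^{-k}\tilde J_w^\top\tilde J_{w'}$ for arrays from $\mathcal D$ and $|w|=|w'|\le k$. Finally, use $\sum_{|u|=i}g_u^2=\sigma^{2i}$. ∎

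The next lemma deals with an ancestor whose error is large.

**Lemma B.3.** *Fix $l\ge1$ and $m$. W.h.p., for all $\tau\in\mathcal T_m$ and $\theta\in\mathcal B$, overwriting one state at depth $l$ by any vector in $[-1,1]^d$ changes the root state by at most $20l^3\sigma^l$ in the norm $|\cdot|$.*

*Proof.* By the net argument, it suffices to obtain the constant $18$ for a fixed tree and vertex at $\theta_0$. Condition on the forward pass. Lemma A.1 gives $M_j=\tilde M_jP_j+M_jQ_jQ_j^\top$.

Let $2\sigma^iy_i$ be the change of state $i$ levels above the overwritten vertex. Then
$$|y_0|\le1,\qquad y_{i+1}=\psi_i(M_{j_i}y_i).$$
The maps $\psi_i$ act coordinatewise, are $1$-Lipschitz, fix $0$, and are independent of $\tilde M$.

For $\Omega\subset\mathbb R^d$ let $\operatorname{wd}(\Omega)=d^{-1}\mathbb E\sup_{y\in\Omega}\langle\zeta,y\rangle$, where $\zeta$ is standard Gaussian. This quantity is additive under Minkowski sums. If $\Omega$ is bounded in $|\cdot|$, the normalized supremum equals $\operatorname{wd}(\Omega)+o(1)$ by Gaussian concentration.

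We use the Sudakov–Fernique inequality [1]: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. In particular, $1$-Lipschitz maps do not increase $\operatorname{wd}$.

*Step 1: widths.* Let $\chi_i$ be $1$-Lipschitz maps fixing $0$. Let $X_i,X'_i$ be sets bounded in $|\cdot|$, with each $X'_i$ spanning a space of bounded dimension. Assume all of these are independent of $\tilde M$. Define
$$\Omega_0=X_0,\qquad\Omega_{i+1}=\chi_i(\tilde M_{j_i}P_{j_i}\Omega_i+X'_i)+X_{i+1}.$$
We claim that $\operatorname{wd}(\Omega_i)\le\sum_{r\le i}\operatorname{wd}(X_r)+o(1)$. We argue by induction on $i$, for all such data at once.

Put $j=j_i$. Draw $\zeta$ independently and let $v=\zeta/\|\zeta\|$. Resample the component $v^\top\tilde M_j$ of $\tilde M_j$. This changes each product in the recursion by a multiple of $v$ that is bounded in $|\cdot|$. Hence $\Omega_i\subset\Omega'_i$, where $\Omega'_i$ uses the resampled matrix and has a segment along $v$ added to every $X'_r$.

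Given $\zeta$, the standard Gaussian vector $\zeta'=\sqrt d\,\tilde M_j^\top v$ is independent of $\Omega'_i$. Consequently,
$$\operatorname{wd}(\tilde M_jP_j\Omega_i)=\frac{|\zeta|}d\sup_{y\in\Omega_i}\langle\zeta',P_jy\rangle+o(1)\le\operatorname{wd}(\Omega'_i)+o(1).$$
The induction hypothesis applies to $\Omega'_i$, and the claim for $i+1$ follows.

*Step 2: radii.* Put $\alpha=l^{-4}$. Split the coordinates into $l^4$ nearly equal blocks, with projections $\Pi_b$. Define $\rho_0=1$ and $\rho_{i+1}=(1+1/l)\rho_i+2l^2$. We show by induction that, w.h.p.,
$$|\Pi_by_i|\le\sqrt\alpha\,\rho_i\qquad\text{for all }b,\text{ all }y_0,\text{ and }1\le i\le l.$$
This implies $|y_i|\le\rho_i$.

Assume the bound through step $i$, and fix $b$. Apply Step 1 with $\chi_r=(I-\Pi_b)\psi_r$ and the following sets, with radii measured in $|\cdot|$:

- $X_0$ is the unit ball.
- For $r\ge1$, $X_r$ is the ball of radius $\sqrt\alpha\rho_r$ in block $b$.
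- $X'_r$ is the image of the ball of radius $\rho_r$ under $M_{j_r}Q_{j_r}Q_{j_r}^\top$.

The set $\Omega=\Omega_i\cap\{|y|\le\rho_i\}$ contains every $y_i$. It is independent of the rows of $\tilde M_1,\tilde M_2$ in block $b$, because $\psi_r$ acts coordinatewise. Its width is at most $1+\alpha l\rho_i+o(1)$.

For unit vectors $x,x'$ and any $y,y'$,
$$\|xy^\top-x'y'^\top\|_F^2\le\big\|\,\|y\|x-\|y'\|x'\,\big\|^2+\|y-y'\|^2 .$$
Let $j=j_i$, and let $\zeta_b$ be a fresh standard Gaussian vector on block $b$. By this inequality, we may compare $\langle x,\Pi_b\tilde M_jP_jy\rangle$ with $(\|P_jy\|\langle\zeta_b,x\rangle+\langle\zeta,P_jy\rangle)/\sqrt d$. Add the mean $\langle x,\Pi_bM_jQ_jQ_j^\top y\rangle$ to both. Sudakov–Fernique and concentration give
$$\sup_{y\in\Omega}|\Pi_bM_jy|\le\rho_i\,\mathbb E_{\zeta_b}\big\|[\zeta_b/\sqrt d,\ \Pi_bM_jQ_j]\big\|+\operatorname{wd}(\Omega)+o(1).$$
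The bracketed matrix has $(\alpha+o(1))d$ rows and boundedly many independent Gaussian columns, so its norm is $\sqrt\alpha+o(1)$. Hence
$$|\Pi_by_{i+1}|\le\sqrt\alpha\,(\rho_i+l^2+\rho_i/l)+o(1).$$
This closes the induction. Finally, $\rho_l\le9l^3$. ∎

**Choice of constants.** We choose the following in order. They depend only on the gains.

1. Take $\kappa>1$ with $\kappa\sigma<1$. Require also $\kappa\gamma<1$ if $\gamma<1$, and $\kappa\le\gamma^{1/4}$ if $\gamma>1$.
2. Take $k_0$ with $Ck_0^3\le\kappa^{k_0}$, where $C$ is from Lemma B.2.
3. Take $l_0\ge1$ with $60l^3\sigma^l\le\delta_{k_0}/3$ for all $l\ge l_0$. Put $C_0=3^{k_0+l_0}$.
4. Take $k$ with $Ck^5\sigma^{2k}+2C_0^2(\kappa\sigma)^{2k}\le1/100$. If $\gamma<1$, require also $C_0(\kappa\gamma)^k\le1/2$.
5. Take $\delta>0$ with $6^k\delta\le\min(\delta_k,\delta_{k_0})/3$.

Cutting a path into pieces of length $k_0$ and using Lemma B.2(a) gives, for words of any length,
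$$\|J_w\|\le3^{k_0}\kappa^{|w|}g_w\qquad\text{if all diagonal factors of }J_w\text{ are }(\delta_{k_0},m)\text{-tame}.\tag{7}$$

Fix $m$ and $\theta,\theta'\in\mathcal B$. Put $\Delta_e^\theta=h_\theta(\tau_e)-h_\theta(\tau_e^{[m]})$. Call $e$ *bad* if $\max(|\Delta^\theta_e|,|\Delta^{\theta'}_e|)>\delta$.

The *secant* of $z,z'$ is $\operatorname{diag}\int_0^1\phi'(sz+(1-s)z')\,ds$. At vertex $u$ there are four preactivations, obtained from $\tau_e$ or $\tau_e^{[m+k]}$ with $\theta$ or $\theta'$. An array at $e$ is *admissible* if each $D_u$ is the secant of two of them, possibly equal.

A *field* $y$ assigns a vector to each update, with $y_\varnothing=0$. Given admissible arrays, and using the matrices of $\theta$ or $\theta'$, put
$$\mathcal Ly(e)=\sum_{|w|=k}J_w(e)y_{ew}.$$
For the appropriate secants, $h_\theta(\tau_e)-h_\theta(\tau_e^{[m+k]})=\mathcal L\Delta^\theta(e)$. Lemma A.2(a) then gives
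$$|\Delta_e^\theta|\le|\mathcal L\Delta^\theta(e)|+2\sigma^m.\tag{8}$$

**Proposition B.4.** *Fix $m,N$. W.h.p., the following hold for all temporal graphs, all $\theta,\theta'\in\mathcal B$ and all admissible arrays, with words of length $k$.*

*(a) If no $ew'$ with $w'\ne w$ is bad, then $\|J_w(e)\|\le C_0\kappa^kg_w$.*

*(b) Let $I$ be a finite set of updates, $y$ a field with $S=\sum_e\|y_e\|^2<\infty$, and $P$ an orthogonal projection of corank at most $N$. Then*
$$\sum_{e\in I}\|\mathcal Ly(e)\|^2\le\frac S{100}+C_1\sum_{e\in I}\sum_{w\ne w'}\Big[\mathbf 1_{ew'\text{ bad}}\|y_{ew}\|^2+\sum_{Z\in\mathcal Z}|\langle Py_{ew},ZPy_{ew'}\rangle|\Big].$$
*Here $C_1$ depends only on the gains, and $\mathcal Z$ is the family of Lemma B.2 for depth $m+k$.*

*Proof.* (a) Start from $\tau_e^{[m+k]}$. Restore the true state at $w$, and then the other states at depth $k$. Let $u$ be a prefix of $w$ with $l=k-|u|-1\ge l_0$. By Lemma B.3, the preactivation at $u$ moves by at most $60l^3\sigma^l+6^k\delta\le2\delta_{k_0}/3$. Since $|\phi''|\le1$, the matrix $D_u$ is $(\delta_{k_0},m+k)$-tame. Apply (7) to this part of the path. Bound each of the remaining factors, at most $l_0$ in number, by $3g_j$.

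(b) If $e$ has no bad ancestor at depth $k$, its array is $(\delta_k,m+k)$-tame. Apply Lemma B.2(b) to these $e$, with $\mathbf S=\sum_ey_ey_e^\top$. Its hypothesis holds by (1).

If $ew$ is the only bad ancestor, bound that summand by (a). By (1), such summands contribute at most $2C_0^2(\kappa\sigma)^{2k}S$. Every remaining summand is accompanied by a bad $ew'$ with $w'\ne w$. The indicator terms cover it, since $\|J_w\|\le3^k$. ∎

## C Fixed-Width Guarantee of Mem-GNTK

### C.1 Preliminaries

Let $G$ be $\Lambda$-smooth, and let $\theta,\theta'\in\mathcal B$ be $\mathcal F_0$-measurable. Include the auxiliary matrices of Lemma B.2 in $\mathcal F_0$. We condition on $\mathcal F_0$ and work on the events of Appendices A and B.

We use two facts about a martingale $\mathcal M$ in a Hilbert space, started at zero:

- If its increments are bounded by numbers $b_i$, then $\mathbb P(\|\mathcal M\|\ge r)\le2\exp(-r^2/(2\sum b_i^2))$ [15].
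- If $\langle\mathcal M\rangle$ is its predictable quadratic variation, then $\mathbb E\|\mathcal M\|\le3\,\mathbb E\langle\mathcal M\rangle^{1/2}$ [14].

For nonnegative weights $b_e$ with $b_\varnothing=0$, define
$$\Phi_s(b)=\sum_{v\le n_s}\sum_w4^{-|w|}b_{e_s(v)w}.$$
Then $\Phi_s(b)\le2n_s\max b$. By (1), also $\Phi_s(b)\le2\sum_eb_e$.

**Lemma C.1.** *Let $r\le s\le t$. Suppose $b$ is $\mathcal F_r$-measurable and vanishes on updates made after step $r$. Put $\mu=e^{-(s-r)/(4\Lambda n_t)}$. Then $\mathbb E\Phi_s(b)\le\mu\,\mathbb E\Phi_r(b)$. If $b\le1$, then $\Phi_s(b)\le2\mu n_t+n_t^{2/3}$, except with probability $2e^{-cn_t^{1/3}}$.*

*Proof.* An event after step $r$ halves the joint contribution of its two nodes. Each node takes part with conditional probability at least $1/(2\Lambda n_t)$. Hence
$$\Phi_{i+1}\le\Big(1-\frac1{4\Lambda n_t}\Big)\Phi_i+\eta_{i+1},$$
where the $\eta_i$ are martingale differences, bounded if $b\le1$. Iterate this inequality. The squared coefficients of the $\eta_i$ sum to $O(n_t)$, which gives the tail bound. ∎

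Let $H$ be a large integer and put $\lambda=e^{-H/(4\Lambda)}$. The *window* $I_t$ consists of the updates made in steps $(t-Hn_t,t]$. Let $I_t^+$ consist of those made in $(t-2Hn_t,t]$, and let $O_t$ consist of all earlier ones.

Since $\beta<1$, for large $t$ we have $n_s\ge n_t/2$ throughout $I_t^+$. Also, $I_t^+$ is then covered by three windows $I_s$ with $s\le t$. Apart from its last step, it is covered by three windows with $s<t$.

Let $T$ be the first step $s$ at which $\Phi_s(|\Delta^\theta|^2)$ or $\Phi_s(|\Delta^{\theta'}|^2)$ exceeds $3H^{-2}n_s$. Write $e\le T$ if $e$ is made by step $T$. A field is *adapted* if $y_e$ is known when $e$ is made.

### C.2 Detailed Proofs

**Lemma C.2.** *For all large $H$ and all $m$ there is $t_0$ with the following property. Let $y$ be an adapted field that vanishes after $T$, and let $S=\sum_{e\in I_t^+}\|y_e\|^2$ be bounded. For $t\ge t_0$,*
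$$\sum_{e\in I_t,\ e\le T}\|\mathcal Ly(e)\|^2\le\frac S{16}+C_2\,\Phi_{t-Hn_t}\big(\|y\|^2\mathbf 1_{O_t}\big)+\mathcal E_t,$$
*where $\mathbb E\mathcal E_t\le C'n_t^{-1/2}\,\mathbb ES$. If $\|y_e\|\le2$ for all $e$, then $\mathbb P(\mathcal E_t>n_t^{2/3})\le C'\exp(-n_t^{1/3}/C')$. The constant $C_2$ depends only on the gains, while $C'$ may depend on $H$ and $m$.*

*Proof.* Split $y$ into its parts on $O_t$ and on $I_t^+$, at the cost of a factor $2$.

Suppose $e\in I_t$ and $ew\in O_t$. On the chain from $ew$ to $e$, the last update made by step $t-Hn_t$ is current at that step. So $ew$ has coefficient at least $4^{-k}$ in $\Phi_{t-Hn_t}$. Together with (1), this bounds the part on $O_t$ by the second term.

Now let $y$ be supported on $I_t^+$. Apply Proposition B.4(b), with $P$ removing the top $N$ eigenvectors of $\mathbf S=\sum y_ey_e^\top$. Thus $\|P\mathbf SP\|\le S/N$. Including the factor $2$, the first term is $S/50$.

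Fix $w\ne w'$, and write $w=uj\bar w$ and $w'=uj'\bar w'$ with $j\ne j'$. The update $eu$ determines $e$. If $y_{ew}\ne0$, then $eu$ is made at a step $s\le T$ of $I_t^+$. Moreover,
$$(ew,ew')=\big(e_{s-1}(v)\bar w,\ e_{s-1}(v')\bar w'\big),$$
where $(v,v')$ is an ordering of the pair that meets at step $s$. Each nonnegative sum over $e$ is therefore bounded by a sum over steps and orderings. The conditional mean of its $s$th term is at most $\Lambda n_s^{-2}$ times the sum over all $(v,v')$.

*Indicator terms.* For $s\le T$, at most $6\cdot4^k\delta^{-2}H^{-2}n_s$ nodes $v'$ have $e_{s-1}(v')\bar w'$ bad. The sum over $v$ of the squared norms is at most $S$. So the conditional means over the $2Hn_t$ steps total at most $CS/H$. This is at most $S/50$ for large $H$, including all prefactors. The remainder is a scalar martingale, which we put in $\mathcal E_t$.

*Inner product terms.* Define $\Psi(y,y')=\langle Py,ZPy'\rangle^2/(\|y\|\|y'\|)$, with $0/0=0$. For $\epsilon>0$,
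$$\Psi(y,y')\le|\langle Py,ZPy'\rangle|\le\epsilon\|y\|\|y'\|+\epsilon^{-1}\Psi(y,y').$$
The products $\|y_{ew}\|\|y_{ew'}\|$ sum to at most $S$.

The projection $P$ depends on the future, so we separate it from the rest of $\Psi$. Write $PZP=Z+F$, where $\|F\|_F^2\le8N$. Then
$$\Psi(y,y')=\Big\langle(1,F)^{\otimes2},\ \frac{(\langle y,Zy'\rangle,\ yy'^\top)^{\otimes2}}{\|y\|\|y'\|}\Big\rangle .$$
The first vector has norm at most $9N$. The second does not involve $P$ and has norm at most $2\|y\|\|y'\|$. Split the sum of the second vectors over the steps into its conditional means and a martingale $\mathcal M$.

By Cauchy–Schwarz and (1), the sum of $\Psi$ over all $(v,v')$ at step $s$ is at most
$$n_s\big(\operatorname{tr}(P\mathbf SP\,Z\,P\mathbf SP\,Z^\top)\big)^{1/2}\le n_sS/\sqrt N .$$
The sum of $\Psi$ over the actual events is thus at most $4\Lambda HS/\sqrt N+9N\|\mathcal M\|$.

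The size of $\mathcal Z$ does not depend on $N$. We may therefore choose $\epsilon$, and then $N$, so that the multiples of $S$ total at most $S/50$. Put the martingale terms in $\mathcal E_t$. We have $\langle\mathcal M\rangle\le C'S^2/n_t$, and all increments are bounded when $\|y_e\|\le2$. The two martingale inequalities give the claims on $\mathcal E_t$. Finally, $3/50<1/16$. ∎

**Lemma C.3.** *For all large $H$, and for $m$ with $128H^3\sigma^{2m}\le1$, we have $T=\infty$ w.h.p., uniformly over $\Lambda$-smooth streams.*

*Proof.* Let $\Delta$ be either $\Delta^\theta$ or $\Delta^{\theta'}$. We show by induction on $t$, for both together, that
$$\sum_{e\in I_t}|\Delta_e|^2\le H^{-2}n_t\qquad\text{and}\qquad T>t.$$
Fix a large $t_1$. For $t\le t_1$ all histories lie in $\mathcal T_{t_1}$. So w.h.p. $|\Delta_e|\le2\sigma^m$ by Lemma A.2(a), and the claim holds.

For $t>t_1$, take $y=\Delta/\sqrt d$, set to zero after $T$. Assume that $\mathcal E_t\le n_t^{2/3}$. Assume also that the tail bound of Lemma C.1 holds over each half of $I_t^+$, for the indicator of the updates that precede that half. The failure probabilities are summable in $t$, so their total tends to $0$ as $t_1\to\infty$.

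Write $n=n_t$. The induction hypothesis gives $S\le3H^{-2}n+8$. By (8) and Lemma C.2,
$$\sum_{e\in I_t}|\Delta_e|^2\le\Big(\frac3{8H^2}+16C_2\lambda+16H\sigma^{2m}\Big)n+O(n^{2/3})\le H^{-2}n .$$
It follows that
$$\Phi_t(|\Delta|^2)\le2H^{-2}n+4(2\lambda n+n^{2/3})\le3H^{-2}n,$$
so $T>t$. Let $d\to\infty$ and then $t_1\to\infty$. ∎

In the next lemma, $J_w(e)$ is formed at $\theta$ from the secants of $z_\theta(\tau_{eu})$ and $z_{\theta'}(\tau_{eu})$. We fix one pair $H,m$ allowed by Lemma C.3.

**Lemma C.4.** *Let $s^\alpha$ be finitely many adapted fields with $\sum_\alpha\|s_e^\alpha\|^2\le2R^2$ for all $e$. Then, for all $i$ and $t$,*
$$\mathbb E\Big[\mathbf 1_{T=\infty}\,\frac1{n_t}\sum_{v,\alpha}\Big\|\sum_{|w|\ge ik}J_w(e_t(v))\,s^\alpha_{e_t(v)w}\Big\|^2\Big]\le C4^{-i}.$$

*Proof.* Set all fields to zero after $T$, and let $\|y_e\|^2$ include the sum over $\alpha$. Define the seminorm
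$$[y]^2=\sup_t\frac1{n_t}\,\mathbb E\sum_{e\in I_t}\|y_e\|^2 .$$
Cover the past by consecutive windows $I_r$. Those ending in a given interval of $Hn_t$ steps before $t$ have $\sum n_r\le2n_t$. Applying Lemma C.1 to each window and summing a geometric series gives
$$\mathbb E\Phi_{t-Hn_t}(\|y\|^2\mathbf 1_{O_t})\le8\lambda n_t[y]^2,\qquad\mathbb E\Phi_t(\|y\|^2)\le8n_t[y]^2.\tag{9}$$
Sum Lemma C.2 over $\alpha$. After enlarging $t_0$, we get for $t\ge t_0$
$$\frac1{n_t}\mathbb E\sum_{e\in I_t,\ e\le T}\|\mathcal Ly(e)\|^2\le\Big(\frac3{16}+8C_2\lambda+3C'n_t^{-1/2}\Big)[y]^2\le\frac14[y]^2 .$$

Put $y_e^{(i)}=\sum_{ik\le|w|<(i+1)k}J_w(e)s_{ew}$, so that $y^{(i+1)}=\mathcal Ly^{(i)}$. For $i\le t_0$, these fields are bounded by a constant. For $i\ge t_0$, they vanish on all updates made by step $t_0$, and hence $[y^{(i+1)}]\le\frac12[y^{(i)}]$. Sum over $i$ and use the second bound in (9). ∎

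**Proof of Theorem 5.2.** Take $\theta=\theta_0$. Take $\theta'=\theta_0$ for (i). For (ii) take $\theta'=\theta_*$, replaced by $\theta_0$ on the event of vanishing probability that training does not converge in $\mathcal B$.

Let $D_e$ be the secant at $e$. For a direction $\dot\theta$ define
$$s_e=D_e\Big(\sum_jg_j\dot A_jh_{\theta'}(\tau_{ej})/\sqrt d+\dot Ux_e\Big).$$
In case (i), $\sum_wJ_w(e)s_{ew}$ is the derivative of $h(\tau_e)$ along $\dot\theta$. In case (ii), with $\dot\theta=\theta_*-\theta_0$, it equals $h_{\theta_*}(\tau_e)-h_{\theta_0}(\tau_e)$ exactly. Thus $\hat f(\tau_e)$ is the inner product of $\dot\theta$ with (3), evaluated with these secants and with the states of $\theta_*$.

*Tails.* In case (ii), $\|s_e\|^2\le2R^2$. Since $|a|\le2$, Lemmas C.3 and C.4 show that the terms with $|w|\ge j$ contribute little to $\hat f(G^{(t)})$, with probability close to one, once $j=ik$ and $d$ are large.

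In case (i), let $\dot\theta$ run over an orthonormal basis of the hidden weights, divided by $\sqrt d$. Then $\sum_\alpha\|s_e^\alpha\|^2\le2$. The tail of $\nabla f(G^{(t)})$ is $Y^\top a/\sqrt d$, where $Y$ is the node average of the tails of the Jacobians of $h$. Lemma C.4 controls $\|Y\|_F^2/d$. As $a$ is independent of $Y$, this is the conditional mean of $\|Y^\top a\|^2/d$. Markov's inequality shows that the tail is small in the same sense.

In both cases the choice of $j$ does not depend on $t$ or on the stream.

*Heads.* With $j$ fixed, apply Lemma C.3 again, with a larger $H$ and a corresponding $m$. For $e=e_t(v)$ put
$$\eta_v=\sum_{|w|=j}\big(|\Delta^\theta_{ew}|+|\Delta^{\theta'}_{ew}|\big).$$
W.h.p., the node average of $\eta_v^2$ is at most $C_jH^{-2}$ for all $t$. The preactivations and states in the head are within $C_j\eta_v+o(1)$ of those of $\tau_e^{[m+j]}$ at $\theta_0$.

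Let $\nabla_t$ be the node average of $\nabla f_{\theta_0}(\tau_e^{[m+j]})$. By Lemma A.2(b) and (c), the averaged head is within $C_jH^{-1/2}+C\sigma^j+o(1)$ of $\nabla_t$.

*Conclusion.* Choose $j$, then $H$ and $m$, and then $d$. With probability close to one, $\nabla f_{\theta_0}(G^{(t)})$ is close to $\nabla_t$ in case (i), and $\hat f(G^{(t)})$ is close to $\langle\nabla_t,\theta_*-\theta_0\rangle$ in case (ii). The vector $\nabla_t$ involves only trees of bounded depth. Lemma A.2(c), Theorem 5.1 and (4) give both assertions. ∎

## D Convergence to the Graphon Kernel

**Proof of Theorem 5.3(i).** Fix $m$. Given the types, the steps are independent. Starting from two uniformly chosen nodes at time $t$, reveal the events backward until both histories are known to depth $m+1$. This tracks boundedly many nodes and takes $O(n_t)$ steps in probability. The number of nodes changes by a factor tending to one during those steps.

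We use the law of large numbers for the types, which is uniform because $W$ is continuous. A tracked node of type $\xi$ is hit at a given step with probability asymptotic to $2\deg(\xi)/(n_t\iint W)$. The law of its partner's type converges to the density $W(\xi,\cdot)/\deg(\xi)$. A step joins two previously seen nodes with probability $O(n_t^{-2})$, so the chance of any such step tends to zero.

The two truncated histories therefore converge to independent copies of $\tau_W^{[m]}$. By a second moment calculation, the empirical law of the truncated histories converges weakly in probability to the law of $\tau_W^{[m]}$. The kernel $\Theta$ is bounded and continuous on $\mathcal T_m\times\mathcal T_m$. Theorem 5.1 now gives $K\to K_\infty$. The statement for $\hat K$ follows from Theorem 5.2(i). ∎

**Proof of Theorem 5.3(ii).** Take $W\equiv1$ and a constant feature of small norm $r>0$. By induction $\Sigma,V\ge0$, so all terms of (2) are nonnegative.

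Let $\nu(q)=\mathbb E\phi(\sqrt q\,\zeta)^2$ for a standard Gaussian $\zeta$. This function increases, and $\nu(q)/q$ decreases strictly from $1$ to $0$. Hence the map $q\mapsto r^2+\sigma^2\nu(q)$ has a unique fixed point $q_r$, which attracts all orbits. Since $\sigma>1$, we have $q_r\to q_0>0$ as $r\to0$, where $q_0=\sigma^2\nu(q_0)$.

The Gaussian Poincaré inequality is strict for $\phi$, and it gives $\sigma^2\mathbb E\phi'(\sqrt{q_0}\,\zeta)^2>1$. Fix a small $r$. By monotonicity there are $\chi>1$ and $j_0$ such that $\sigma^2\dot V(\tau,\tau)\ge\chi$ whenever $\tau$ is complete to depth $j_0$.

Put $n=n_t$ and $j=\lceil\log^2t\rceil$. With probability tending to one, no node waits more than $n\log^2t$ steps for an event. All ancestors within $j+j_0$ generations of a current update then lie in the last $O(n\log^4t)$ steps. Only $O(1+n^2\log^4t/t)$ nodes arrive or have their first event in that period.

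Fix a word $w$ of length $j$. By (1), the number of nodes for which some subtree along $w$ is incomplete to depth $j_0$ is at most $Cj(1+n^2\log^4t/t)$. For large $t$ this is below $n/2$. Keep only the diagonal pairs of nodes, and only the words of length $j$ in (2). We obtain
$$K(G^{(t)},G^{(t)})\ge\frac1{n^2}\cdot\frac n2\,\sigma^{2j}r^2\Big(\frac\chi{\sigma^2}\Big)^{j+1}\longrightarrow\infty .\qquad∎$$

## E Worst-Case Threshold of Mem-GNTK

**Proof of Theorem 5.4(i).** Take $\theta=\theta'=\theta_0$ and any $m$ with $4\sigma^m\le\delta$. If $e$ has no bad ancestor at depth $k$, Proposition B.4(a) gives $\sum_{|w|=k}\|J_w(e)\|\le1/2$. By (8) and induction on time, $|\Delta_e|\le4\sigma^m$ for every update of every graph. So no update is bad.

The bound $1/2$ therefore holds for the derivative arrays everywhere. The tail of the gradient beyond depth $ik$ has norm at most $C2^{-i}$. The heads are compared with truncated trees as in the proof of Theorem 5.2, now with $\eta_v\le C_j\sigma^m$ at every node. All these bounds hold simultaneously for all graphs. ∎

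**Proof of Theorem 5.4(ii).**

*Step 1: amplification in the linearized network.* Consider a complete tree of height $l$. Give its leaves features $\pm\mathbf e_1$ and all other vertices feature $0$. Let $L_w$ denote the states when $\phi$ is replaced by the identity. Let $S_l$ be the maximum of $|L_\emptyset|$ over the signs. Choosing the signs to align the summands with a random unit vector shows that
$$S_l\ge c\,d^{-1/2}\sum_{|w|=l}g_w\,|M_{w_1}\cdots M_{w_l}U\mathbf e_1| .$$

Put $b=\gamma^{3/4}$ and $l^*=\lceil\log^2d\rceil$. Choose $\epsilon>0$ with $(1-\epsilon)\gamma>b$. Lemma A.1(b) and a union bound over words give, w.h.p.,
$$S_{l^*}\ge c'd^{-1/2}\big((1-\epsilon)\gamma\big)^{l^*}\ge d\,b^{l^*}.$$
Let $l\le l^*$ maximize $S_lb^{-l}$, and take maximizing signs, breaking ties by a fixed order. Scale the features by $\rho/S_l$, where $\rho<1$ is a small constant. The features now have norm at most $1/d$. By maximality, the scaled states satisfy
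$$|L_\emptyset|=\rho,\qquad|L_w|\le\rho\,b^{-|w|}.$$

*Step 2: the nonlinear network follows.* For an orthogonal matrix $O$, the map $(M_j,U)\mapsto(OM_jO^\top,OU)$ preserves the law of the weights, the height and the signs. It sends $L_w$ to $OL_w$. So each $L_w$ has a rotation-invariant law.

By concentration on the sphere, $\|L_w\|_4^2\le C\|L_w\|^2/\sqrt d$, except with probability $2e^{-c\sqrt d}$. A union bound covers all words of length at most $l^*$. Since $|\tanh x-x|\le x^2$, the vectors $s_w=\phi(L_w)-L_w$ satisfy $|s_w|\le C\rho^2b^{-2|w|}$.

Let $R_w$ be the true state at $w$ minus $L_w$. Let $D_w$ be the secant of $L_w$ and the true preactivation. Then
$$R_w=D_w\sum_jg_jM_jR_{wj}+s_w .$$
Suppose $|R_{w'}|\le\rho$ at all proper extensions $w'$ of $w$. Then all secants in the subtree at $w$ are within $7\rho\sqrt d$ of $I=D(\varnothing)$. They are tame for small $\rho$. Since $\kappa\gamma<b^2$, (7) gives
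$$|R_w|\le C\rho^2\sum_{r\ge0}(\kappa\gamma b^{-2})^r\le\rho/2$$
for small $\rho$. By induction from the leaves, the true root state $h^*$ has $|h^*|\ge\rho/2$.

*Step 3: copying the state to almost all nodes.* A knockout tournament on fresh nodes realizes this tree. It leaves $h^*$ in one *target* node and uses finitely many *helpers*. We show how to reuse the helpers, by events with feature $0$.

First let two nodes meet repeatedly. The linearization of this map at $0$ is similar to the direct sum of $g_1M_1+g_2M_2$ and $g_1M_1-g_2M_2$. Each has the law of $\sigma M_1$. By Lemma B.1(a), both have spectral radius below $1$ w.h.p. Hence there is $\nu>0$ such that any two memories of norm below $\nu$ converge to $0$, uniformly and exponentially.

Next dilute a used helper in rounds. In each round, every node reached so far meets a fresh node. After more than $k$ rounds, each new update has exactly one nonempty ancestor at depth $k$, and the top $k+1$ levels of its history have feature $0$. Proposition B.4(a) with $m=1$ shows that every $k$ further rounds shrink the largest norm by a factor of at least $10$. So finitely many rounds bring all these memories below $\nu/2$.

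Call the helpers and the nodes used for dilution the *pool*. Its size is finite and even. The tournament followed by dilution is one fixed finite schedule. By continuity, if the pool starts close enough to $0$, this schedule leaves a fresh target within $\rho/4$ of $h^*$ and the pool below $\nu$. Meetings in pairs then return the pool close enough to $0$. The procedure can thus be repeated forever, with a bounded number of events for each target.

Let the nodes arrive according to $n_t$. Until the pool is complete, use events with feature $0$, which keep all memories at $0$. Afterwards treat each arrival as a target, and fill spare steps with further meetings of the pool pairs. Since $n_t/t\to0$, at all large times only boundedly many nodes are not finished targets.

The mean memory $\bar h$ then has $|\bar h|\ge\rho/5$. The readout gradient alone gives
$$\hat K(G^{(t)},G^{(t)})\ge|\bar h|^2\ge\rho^2/25 .$$
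On the other hand, all features have norm at most $1/d$. By induction, $V(\tau,\tau)\le\Sigma(\tau,\tau)\le d^{-2}/(1-\sigma^2)$ for every history. Formula (2) gives $K(G^{(t)},G^{(t)})\le Cd^{-2}$. ∎
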